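\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the plug-in rate\\ for Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

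\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Pooladian and Niles-Weed for the Sinkhorn bridge, an estimator of the Schr\"odinger bridge whose accuracy is governed by the intrinsic dimension $k$ of the target. The statistical error reduces to Pinsker's inequality and the variance of one i.i.d.\ average, and the discretization error is a telescoping sum. The constants are explicit, and the blow-up at the terminal time improves from $(1-\tau)^{-k-2}$ to $(1-\tau)^{-k/2}$. We show by counterexamples that the original statement needs two corrections: it fails for some sources of finite variance, and it is not uniform over large volatilities. We prove it for every source with a finite moment of order $p>k+2$ and for volatilities in any bounded range.
\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning call for a mechanism that turns samples from one distribution $\mu$ into samples from another distribution $\nu$. Among the diffusions
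\[
\rd X_t=b_t(X_t)\dd t+\sqrt\eps\dd B_t,\qquad X_0\sim\mu,\quad X_1\sim\nu,
\]
the one closest to Brownian motion in relative entropy is the \emph{Schr\"odinger bridge}, whose law we denote by $\sP^\star$. In applications $\nu$ is seen only through $n$ independent samples, so the drift must be estimated.

\citet{PNW} observed that one static entropic transport problem, between $\mu$ and the empirical measure, yields an estimate of the drift at all times. They call the result the \emph{Sinkhorn bridge}. Let $\tilde\sP$ be the law of the diffusion with the estimated drift, and $\hat\sP$ the law of its Euler--Maruyama scheme with step $\eta$. Suppose that the support of $\nu$ lies in a $k$-dimensional submanifold of $\R^d$ and in a ball of radius $R$. Their main theorem\footnote{Theorems 4.1 and 4.5 of the August 2024 arXiv text, to which all our comments refer.} asserts that, for $\tau\in[0,1)$,
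\begin{equation}\label{eq:pnw}
\E\bigl[\TV^2(\tilde\sP_{[0,\tau]},\sP^\star_{[0,\tau]})\bigr]\lesssim
\frac{\eps^{-k/2-1}}{\sqrt n}+\frac{R^2\eps^{-k}}{(1-\tau)^{k+2}\,n},
\end{equation}
and that the same holds for $\hat\sP$ after adding to the right side the term
\begin{equation}\label{eq:pnwdisc}
(\eps+1)(1-\tau)^{-2}\,d\,\eta\,\bigl(1\vee R^4(1-\tau)^{-2}\eps^{-2}\bigr).
\end{equation}

Their proof passes through an auxiliary bridge obtained from the population potential by one Sinkhorn update, and each of the three terms has its own argument. The first comes from a sample complexity theorem for the entropic cost, which rests on empirical process theory \citep{GH}. The second uses Girsanov's theorem, an identification of the drift at each time with an entropic map, and the bounds of \citet{Str} for self-normalized averages. The third combines a score perturbation lemma of \citet{CCL} with Hessian and moment estimates for the drift.

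\subsubsection*{Contributions}
Our simplification is to \emph{omit the Sinkhorn update}. Let $\gamma$ be the density of the population entropic plan with respect to $\mu\otimes\nu$, let $\nu_n$ be the empirical measure, and set
\[
\check\pi(\rd x,\rd y)=\gamma(x,y)\,\mu(\rd x)\,\nu_n(\rd y).
\]
This probability measure has the wrong first marginal, but it is linear in the data. Its bridge is an i.i.d.\ average with mean $\sP^\star$, so the distance between the two is controlled by a variance. The same variance controls the error in the first marginal, and hence, by Pinsker's inequality, the distance from $\check\pi$ to the empirical plan. Both terms of \eqref{eq:pnw} therefore follow from one elementary estimate, Lemma~\ref{lem:rect}. No drifts are compared, the entropic cost is never estimated, and none of the results listed above is used. For \eqref{eq:pnwdisc}, a known martingale argument replaces all the regularity estimates. Besides textbook probability, we use only the product form of the entropic plan.

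\paragraph{Scope.}
The bound \eqref{eq:pnw} was stated for every $\mu$ with a finite second moment and with no restriction on $\eps$. We do not prove that literal statement, because it is false. Section~\ref{sec:examples} gives a fixed pair $(\mu,\nu)$ satisfying its hypotheses for which the error is not $O(n^{-1/2})$, and shows that the number of moments must grow linearly with $k$. It also shows that the constant cannot be uniform as $\eps\to\infty$.

We prove \eqref{eq:pnw} and \eqref{eq:pnwdisc}, with better dependence on $\tau$, whenever $\mu$ has a moment of order $p>k+2$ and $\eps$ ranges over a bounded set. This covers all compactly supported sources and all Gaussian sources. By comparison, the results of \citet{Str} on which the original proof relies assume a bounded Lipschitz cost, which for the quadratic cost means compact supports. \citet{MYN} likewise quote the theorem for compactly supported $\mu$.

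\paragraph{Outline.}
Sections~\ref{sec:background} and~\ref{sec:estimator} define the bridge and its estimator. Section~\ref{sec:main} states the theorems and derives them from three propositions. Section~\ref{sec:examples} gives the counterexamples, which the main argument does not use. The appendix proves all the propositions.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(0,R)$ for the closed ball, and $\cP_2(\R^d)$ for the probability measures with finite second moment. The density of $\mathcal N(0,sI_d)$ is $\kappa_s$. On path space, $X_t$ is the coordinate process, $\cF_t$ is its filtration, and $\sP_{[0,\tau]}$ is the law of $(X_t)_{t\le\tau}$ under $\sP$. We normalize $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, so that Pinsker's inequality reads $2\,\TV^2(P,Q)\le\kl PQ$.

\subsection{Related work}

\paragraph{On Schr\"odinger bridges.}
See \citet{Leo} for the general theory. The closest successor to \citet{PNW} is \citet{MYN}, who build on its analysis and on that of \citet{Str}. They obtain a two-sample bound with rate $1/n$, under stronger assumptions on $\nu$ and with a much higher power of $1/\eps$. \citet{BNPS} and \citet{PPY} study different estimators, based on empirical risk minimization.

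The martingale property of the drift is classical; see \citet{Fol} and \citet{Leh}. Our treatment of the discretization error adapts an idea from the analysis of diffusion models, where \citet{PAD} combine Girsanov's theorem with orthogonality of martingale increments and telescoping. Related arguments appear in \citet{BDDD} and \citet{AB}.

\paragraph{On entropic optimal transport.}
The idea of evaluating the population density on the sample, and bounding the marginal error by a variance, is due to \citet{RS} and \citet{Str}. The latter bounds $\|\gamma\|_{L^2(\mu\otimes\nu)}^2$ by a covering number. See \citet{GNS} for extensions, and \citet{LOW} for minimax rates on the cube.

Lemma~\ref{lem:rect} is a localized and smoothed variant of Stromme's bound. In place of a Lipschitz estimate it uses the cyclical invariance of \citet{BGN}, which lets $\mu$ be unbounded. Bounding a smoothed empirical measure by Cauchy--Schwarz and a variance is as in \citet{GGNP}, and summing over dyadic shells is as in \citet{FG}. The symmetrized entropy identity behind Proposition~\ref{prop:stab} is a standard tool for stability; see, for example, \citet{CCGT}. To our knowledge, the reduction of the whole statistical error to one variance is new, as are the counterexamples.

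\section{Background}\label{sec:background}

Throughout, $\eps>0$, $\mu\in\cP_2(\R^d)$, and $\supp\nu$ is contained in $B(0,R)$ and in a smooth $k$-dimensional submanifold of $\R^d$. Centering the ball at the origin only amounts to translating both measures. Being compact, $\supp\nu$ is covered by finitely many Lipschitz images of $[0,1]^k$. Subdividing these cubes gives a constant $K$ such that
\begin{equation}\label{eq:cover}
\begin{gathered}
\text{for each $\delta\in(0,1]$, $\supp\nu$ has a partition into}\\
\text{at most $K\delta^{-k}$ Borel sets of diameter at most $\delta$.}
\end{gathered}
\end{equation}
This is our only use of the manifold.

\subsection{Entropic optimal transport}
The entropic plan $\pi^\star$ minimizes $\int\frac12|x-y|^2\dd\pi+\eps\,\kl{\pi}{\mu\otimes\nu}$ over the couplings $\pi$ of $\mu$ and $\nu$. We use the following standard theorem \citep{Csi,Nutz}. For marginals in $\cP_2(\R^d)$, the minimizer exists, and it is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form
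\begin{equation}\label{eq:gamma}
\gamma(x,y)=\exp\bigl((f^\star(x)+g^\star(y)-\tfrac12|x-y|^2)/\eps\bigr)
\end{equation}
with real-valued Borel functions $f^\star$ and $g^\star$.

The marginal constraints say that, for $\nu$-a.e.\ $y$ and $\mu$-a.e.\ $x$,
\begin{equation}\label{eq:marg}
\int\gamma(x',y)\,\mu(\rd x')=1,\qquad \int\gamma(x,y')\,\nu(\rd y')=1.
\end{equation}
The second equation can be rewritten as
\begin{equation}\label{eq:lip}
\tfrac12|x|^2-f^\star(x)=\eps\log\int e^{(\langle x,y\rangle+g^\star(y)-|y|^2/2)/\eps}\,\nu(\rd y),
\end{equation}
and we use it to define $f^\star$ at every $x$. Since $|y|\le R$ on $\supp\nu$, the function in \eqref{eq:lip} is $R$-Lipschitz.

\subsection{The Schr\"odinger bridge problem}
For a probability measure $\pi$ on $\R^d\times\R^d$, let $\sP^\pi$ be the law of
\begin{equation}\label{eq:mix}
X_t=(1-t)X_0+tX_1+\sqrt\eps\,\beta_t,\qquad t\in[0,1],
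\end{equation}
where $(X_0,X_1)\sim\pi$ and $\beta$ is an independent standard Brownian bridge. As in \citet{PNW}, the Schr\"odinger bridge is defined as $\sP^\star=\sP^{\pi^\star}$.

Observing the path up to time $\tau\in(0,1)$ amounts to observing $X_0$ and a noisy copy of $X_1$. Indeed, put
\begin{equation}\label{eq:Z}
Z=\frac{X_\tau-(1-\tau)X_0}{\tau}=X_1+\sqrt s\,\xi,\qquad s=\frac{\eps(1-\tau)}{\tau},
\end{equation}
where $\xi$ is standard Gaussian and independent of $(X_0,X_1)$. For $t\le\tau$ we have $X_t=(1-t)X_0+tZ+\sqrt\eps(\beta_t-\frac t\tau\beta_\tau)$. The last term is a Gaussian process uncorrelated with $\beta_\tau$, so it is independent of $(X_0,Z)$. Therefore
\begin{equation}\label{eq:static}
\TV(\sP^\pi_{[0,\tau]},\sP^{\pi'}_{[0,\tau]})
=\TV\bigl(\mathrm{Law}_\pi(X_0,Z),\mathrm{Law}_{\pi'}(X_0,Z)\bigr)\le\TV(\pi,\pi').
\end{equation}

\section{The estimator: The Sinkhorn bridge}\label{sec:estimator}

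Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $\nu$ and empirical measure $\nu_n$. Let $\pi_n$ be the entropic plan between $\mu$ and $\nu_n$, with potentials $(\hat f,\hat g)$ as in \eqref{eq:gamma} and \eqref{eq:lip}. Put
\[
h_t(z)=\int e^{\hat g(y)/\eps}\,\kappa_{(1-t)\eps}(z-y)\,\nu_n(\rd y),\qquad t<1.
\]
The drift estimator of \citet{PNW} is
\begin{equation}\label{eq:drift}
\hat b_t(z)=\eps\nabla\log h_t(z)
=\int\frac{y-z}{1-t}\;\frac{e^{\hat g(y)/\eps}\,\kappa_{(1-t)\eps}(z-y)}{h_t(z)}\,\nu_n(\rd y).
\end{equation}
On $[0,\tau]\times\R^d$ it is smooth and has linear growth. Hence
\begin{equation}\label{eq:sde}
\rd X_t=\hat b_t(X_t)\dd t+\sqrt\eps\dd B_t,\qquad X_0\sim\mu,
\end{equation}
has a unique solution, whose law is $\tilde\sP_{[0,\tau]}$. Given a step $\eta>0$, let $t_i=(i\eta)\wedge\tau$. The law $\hat\sP_{[0,\tau]}$ is obtained by replacing the drift on $[t_i,t_{i+1})$ with $\hat b_{t_i}(X_{t_i})$.

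We need two classical properties of this $h$-transform, both proved in Appendix~\ref{app:h}. Let $\sW$ be the law of $(X_0+\sqrt\eps B_t)_{t\le\tau}$ with $X_0\sim\mu$. For an adapted process $v$, write
\[
\mathcal E(v)=\exp\Bigl(\frac1\eps\int_0^\tau\langle v_t,\rd X_t\rangle-\frac1{2\eps}\int_0^\tau|v_t|^2\dd t\Bigr).
\]

\begin{proposition}\label{prop:h}
Fix the sample and $\tau<1$, and let $M_t=\hat b_t(X_t)$.
\begin{enumerate}
\item We have $\tilde\sP_{[0,\tau]}=\sP^{\pi_n}_{[0,\tau]}$, and this law has density $\mathcal E(M)$ with respect to $\sW$.
\item Under $\sP^{\pi_n}$, we have $M_t=\E[V\mid\cF_t]$ for $t\le\tau$, where $V=(X_1-X_\tau)/(1-\tau)$.
\end{enumerate}
\end{proposition}

\section{Main results and proof outline}\label{sec:main}

We treat the statistical error first and the discretization error second. The three propositions of this section are proved in Appendix~\ref{app:main}.

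\subsection{Statistical analysis}

\begin{theorem}[Statistical error]\label{thm:stat}
Suppose that $m_p=\int(1+|x|)^p\,\mu(\rd x)$ is finite for some $p>k+2$, and set
\begin{equation}\label{eq:C}
C=\frac{2^{k+1}e\sqrt{K m_p}}{1-2^{-(p-k-2)/2}},\qquad \bar\eps=\eps\wedge1.
\end{equation}
Then, for all $\eps>0$, $n\ge1$ and $\tau\in[0,1)$,
\[
\E\bigl[\TV^2(\tilde\sP_{[0,\tau]},\sP^\star_{[0,\tau]})\bigr]
\le\frac{CR}{\eps\,\bar\eps^{\,k/2}\sqrt n}+\frac{C^2}{2\,\bar\eps^{\,k}(1-\tau)^{k/2}\,n}.
\]
\end{theorem}

This gives \eqref{eq:pnw} for $\eps\le\eps_0$, with a constant depending only on $k$, $p$, $m_p$, $\eps_0$ and $\supp\nu$. To see this, use $\bar\eps\ge\eps/(1\vee\eps_0)$, apply the theorem with the least admissible radius $R_\nu$, and multiply the second term by $R^2/R_\nu^2\ge1$. (If $R_\nu=0$, the error is zero.) The ambient dimension enters $C$ only through $K$ and $m_p$.

The proof compares both plans with
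\[
\check\pi(\rd x,\rd y)=\gamma(x,y)\,\mu(\rd x)\,\nu_n(\rd y).
\]
By \eqref{eq:marg}, this is almost surely a probability measure with second marginal $\nu_n$. For $s>0$, define
\begin{align*}
F_s(x,z)&=\int\gamma(x,y)\,\kappa_s(z-y)\,(\nu_n-\nu)(\rd y),\\
\Delta_s&=\iint(1+|x|)\,|F_s(x,z)|\dd z\,\mu(\rd x).
\end{align*}
Thus $F_s$ is the difference between the densities of $(X_0,X_1+\sqrt s\,\xi)$ under $\check\pi$ and under $\pi^\star$, taken with respect to $\mu(\rd x)\dd z$. The first proposition says that $\Delta_1$ also controls the distance from $\check\pi$ to $\pi_n$. The second bounds $\Delta_s$.

\begin{proposition}\label{prop:stab}
Almost surely, $\TV^2(\pi_n,\check\pi)\le R\Delta_1/(2\eps)$.
\end{proposition}

\begin{proposition}\label{prop:var}
Under the hypothesis of Theorem~\ref{thm:stat}, for every $s>0$,
\[
\E[\Delta_s^2]\le\frac{C^2}{n\,(\bar\eps\wedge\sqrt s)^{k}}.
\]
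\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
For $\tau=0$ both laws equal $\mu$. Otherwise let $s=\eps(1-\tau)/\tau$. Insert $\sP^{\check\pi}$ between $\sP^{\pi_n}$ and $\sP^{\pi^\star}$. Proposition~\ref{prop:h}, \eqref{eq:static} and Proposition~\ref{prop:stab} give
\begin{equation}\label{eq:master}
\TV^2(\tilde\sP_{[0,\tau]},\sP^\star_{[0,\tau]})
\le\bigl(\TV(\pi_n,\check\pi)+\tfrac12\Delta_s\bigr)^2
\le\frac R\eps\,\Delta_1+\frac12\,\Delta_s^2.
\end{equation}
Take expectations and apply Proposition~\ref{prop:var} to both terms, using $\E\Delta_1\le(\E\Delta_1^2)^{1/2}$ and $\bar\eps\wedge\sqrt s\ge\bar\eps\sqrt{1-\tau}$.
\end{proof}

\subsection{Adding the discretization}

By Proposition~\ref{prop:h}, the drift is a martingale along the path. Its squared increments over the time grid therefore add up to a single second moment, which yields the next bound. It needs neither the manifold nor the extra moments of $\mu$.

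\begin{proposition}\label{prop:disc}
For every sample and all $\eps,\eta>0$ and $\tau\in[0,1)$,
\[
\TV^2(\hat\sP_{[0,\tau]},\tilde\sP_{[0,\tau]})\le\frac\eta4\Bigl(\frac{R^2}\eps+\frac{d\,\tau}{1-\tau}\Bigr).
\]
\end{proposition}

Combining this with Theorem~\ref{thm:stat} by the triangle inequality proves the full result.

\begin{theorem}[Total error]\label{thm:total}
Under the hypothesis of Theorem~\ref{thm:stat},
\[
\E\bigl[\TV^2(\hat\sP_{[0,\tau]},\sP^\star_{[0,\tau]})\bigr]
\le\frac{2CR}{\eps\,\bar\eps^{\,k/2}\sqrt n}+\frac{C^2}{\bar\eps^{\,k}(1-\tau)^{k/2}\,n}
+\frac\eta2\Bigl(\frac{R^2}\eps+\frac{d\,\tau}{1-\tau}\Bigr).
\]
In particular, for $\eps=1$, the left side is at most $\epsilon_{\TV}^2\le1$ with $n$ samples and $N=\tau/\eta$ steps, where
\[
n\asymp\frac{C^2}{(1-\tau)^{k/2}\epsilon_{\TV}^2}\vee\frac{C^2R^2}{\epsilon_{\TV}^4},
\qquad
N\asymp\frac{R^2+d/(1-\tau)}{\epsilon_{\TV}^2}.
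\]
\end{theorem}

Since $R^2/\eps\le1\vee R^4\eps^{-2}$, the discretization term here is at most \eqref{eq:pnwdisc}.

\begin{remark}[The F\"ollmer bridge]
If $\mu=\delta_0$, then $\check\pi=\delta_0\otimes\nu_n=\pi_n$. The term of order $n^{-1/2}$ then disappears from \eqref{eq:master} and from both theorems, and $m_p=1$.
\end{remark}

\section{Why the hypotheses must be corrected}\label{sec:examples}

In the two examples below, $k\ge3$, $d=k+1$, $\tau=\frac12$, and $\nu$ is uniform on the unit sphere of $\R^{k+1}$. We write $\Phi$ for the standard normal distribution function.

\subsection{Heavy-tailed sources}
From a distant starting point $x$, the true bridge ends very near $x/|x|$. The estimated bridge must end at a sample point, and the resulting discrepancy is already visible at time $\frac12$. Appendix~\ref{app:counter} turns this into the following bound.

\begin{proposition}\label{prop:counter}
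Let $\eps=1$ and $q>2$. Let $\mu\in\cP_2(\R^d)$ be rotation invariant, with $\mu(|x|\ge L)=L^{-q}$ for $L\ge1$. There is $c_{k,q}>0$ such that, for every $n$ and every sample,
\[
\TV^2(\tilde\sP_{[0,1/2]},\sP^\star_{[0,1/2]})\ge c_{k,q}\,n^{-4(q+1)/k}.
\]
\end{proposition}

For $k\ge25$ and $2<q<k/8-1$, the exponent $4(q+1)/k$ is less than $\frac12$. Hence \eqref{eq:pnw} fails, even with a constant depending arbitrarily on $\mu$ and $\nu$, and no moment condition of order below $k/8-1$ can restore it. Letting $\eta\to0$ in Proposition~\ref{prop:disc} shows that the version for $\hat\sP$ fails as well.

Our argument still gives a rate for \emph{every} $\mu\in\cP_2(\R^d)$. For fixed $\eps$ and $\tau$, the left side of \eqref{eq:pnw} is $O(n^{-1/(k+2)})$; see Remark~\ref{rem:P2}. By Proposition~\ref{prop:counter}, an exponent of order $1/k$ is the best possible in that generality.

\subsection{Large volatility}
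Take $\mu=\delta_0$, $n=1$ and $\eps\ge1$. By \eqref{eq:Z}, the event $\{\langle Y_1,Z\rangle>0\}$ has probability $\Phi(\eps^{-1/2})\ge\frac12+\frac15\eps^{-1/2}$ under $\tilde\sP$. By symmetry it has probability $\frac12$ under $\sP^\star$. The left side of \eqref{eq:pnw} is thus at least $1/(25\eps)$, while the right side is $O(\eps^{-2})$. So the constant in \eqref{eq:pnw} must depend on an upper bound for $\eps$.

\section{Conclusion}
Comparing the Sinkhorn bridge with a measure that is linear in the data reduces its statistical analysis to one variance computation. We leave two questions open.
\begin{description}
\item[The moment threshold:] For large $k$, the number of moments needed for \eqref{eq:pnw} lies between $k/8-1$ and $k+2$. We have not determined it, nor whether two moments suffice when $k\le24$.
\item[Two samples:] Like the original theorem, ours takes $\mu$ to be known. It would be useful to have an equally short analysis of the two-sample estimator of \citet{MYN}.
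\end{description}

\appendix

\section{Proofs for Section~\ref{sec:estimator}}\label{app:h}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
Let $t\le\tau$. On $\cF_t$, the Brownian bridge from $x$ to $y$ has density $\kappa_{(1-t)\eps}(X_t-y)/\kappa_\eps(x-y)$ with respect to Brownian motion started at $x$, both with volatility $\eps$. The product form of $\pi_n$ gives
\[
\pi_n(\rd y\mid x)=e^{\hat g(y)/\eps}\,\kappa_\eps(x-y)\,\nu_n(\rd y)/h_0(x).
\]
Under $\sP^{\pi_n}$, the path up to time $t$ and the endpoint $y=X_1$ therefore have joint density
\begin{equation}\label{eq:joint}
e^{\hat g(y)/\eps}\,\kappa_{(1-t)\eps}(X_t-y)/h_0(X_0)
\end{equation}
with respect to $\sW_{[0,t]}\otimes\nu_n$.

Integrating out $y$ at $t=\tau$ shows that $\sP^{\pi_n}_{[0,\tau]}$ has density $h_\tau(X_\tau)/h_0(X_0)$ with respect to $\sW$. Since $\partial_th+\frac\eps2\sum_i\partial_i^2h=0$, It\^o's formula for $\log h_t(X_t)$ identifies this density with $\mathcal E(M)$. By Girsanov's theorem, the coordinate process solves \eqref{eq:sde} under $\sP^{\pi_n}$. Uniqueness gives the first claim.

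Given $\cF_t$ and $X_1$, the rest of the path is a Brownian bridge from $X_t$ to $X_1$. Its mean is affine in time, so $\E[V\mid\cF_t,X_1]=(X_1-X_t)/(1-t)$. Average over the conditional law of $X_1$ given $\cF_t$, whose density with respect to $\nu_n$ is proportional to \eqref{eq:joint}. The result is \eqref{eq:drift} at $z=X_t$, which is the second claim.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Statistical error}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $\check\mu$ be the first marginal of $\check\pi$. By \eqref{eq:marg}, the signed measure $\check\mu-\mu$ has density $\int F_1(x,z)\dd z$ with respect to $\mu$. Also $\E\check\mu=\mu$, so $\check\mu$ almost surely has a finite first moment.

The two plans satisfy
\[
\eps\log\frac{\rd\pi_n}{\rd\check\pi}(x,y)=u(x)+v(y),\qquad u=\hat f-f^\star,\quad v=\hat g-g^\star.
\]
By \eqref{eq:lip} and its analogue for $\nu_n$, the function $u$ is $2R$-Lipschitz. Integrate the identity against $\pi_n-\check\pi$. Both plans have the finitely supported second marginal $\nu_n$, so $v$ drops out, as do constants. With Pinsker's inequality, we obtain
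\begin{align*}
4\,\TV^2(\pi_n,\check\pi)&\le\kl{\pi_n}{\check\pi}+\kl{\check\pi}{\pi_n}\\
&=\frac1\eps\int\bigl(u(x)-u(0)\bigr)\,(\mu-\check\mu)(\rd x)\le\frac{2R}\eps\,\Delta_1.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $r=\bar\eps\wedge\sqrt s$. For $\ell\ge0$, the shell $A_\ell=\{x:2^\ell\le1+|x|<2^{\ell+1}\}$ has diameter at most $2^{\ell+2}$ and mass $\mu(A_\ell)\le m_p2^{-p\ell}$. By \eqref{eq:cover}, we can split $\supp\nu$ into $J_\ell\le K2^{(\ell+2)k}r^{-k}$ sets of diameter at most $2^{-\ell-2}r$. Lemma~\ref{lem:rect} below then applies to $A_\ell$, and Minkowski's inequality gives
\[
(\E\Delta_s^2)^{1/2}\le\sum_{\ell\ge0}2^{\ell+1}e\sqrt{\frac{\mu(A_\ell)J_\ell}{n}}
\le2^{k+1}e\sqrt{\frac{Km_p}{nr^k}}\sum_{\ell\ge0}2^{-\ell(p-k-2)/2}
=\frac{C}{\sqrt{nr^k}}.\qedhere
\]
\end{proof}

\begin{lemma}[Variance bound]\label{lem:rect}
Let $A\subseteq\R^d$ be a bounded Borel set. Let $S_1,\dots,S_J$ be a Borel partition of $\supp\nu$ with $\diam(A)\diam(S_i)\le\eps$ and $\diam(S_i)^2\le s$ for all $i$. Then
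\[
\E\Bigl[\Bigl(\int_A\int|F_s(x,z)|\dd z\,\mu(\rd x)\Bigr)^2\Bigr]\le\frac{e^2\mu(A)J}{n}.
\]
\end{lemma}

\begin{proof}
We may assume that $\mu(A)>0$ and discard the cells with $\nu(S_i)=0$. Put $a_i(x)=\int_{S_i}\gamma(x,y)\,\nu(\rd y)$. These functions are positive and sum to one $\mu$-a.e.

For $x,x'\in A$ and $y,y'\in S_i$, the product form \eqref{eq:gamma} gives
\[
\gamma(x,y)\gamma(x',y')=e^{\langle x-x',\,y-y'\rangle/\eps}\,\gamma(x,y')\gamma(x',y)\le e\,\gamma(x,y')\gamma(x',y).
\]
Integrate over $(x',y')\in A\times S_i$ against $\mu\otimes\nu$, and use $\int_A\gamma(x',y)\,\mu(\rd x')\le1$. This yields
\begin{equation}\label{eq:cross}
\frac{\gamma(x,y)}{a_i(x)}\le\frac{e}{\pi^\star(A\times S_i)}\qquad\text{for a.e.\ }(x,y)\in A\times S_i.
\end{equation}
Next fix points $y_i\in S_i$. Completing the square gives
\begin{equation}\label{eq:gauss}
\int\frac{\kappa_s(z-y)^2}{\kappa_s(z-y_i)}\dd z=e^{|y-y_i|^2/s}\le e\qquad\text{for }y\in S_i.
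\end{equation}

Let $w(x,z)=\sum_ia_i(x)\kappa_s(z-y_i)$, so that $\int_A\int w\dd z\dd\mu=\mu(A)$. By Cauchy--Schwarz, the expectation in the lemma is at most $\mu(A)\int_A\int\E[F_s^2]/w\dd z\dd\mu$. Since $F_s(x,z)$ is a centered average of $n$ i.i.d.\ terms,
\[
\E[F_s(x,z)^2]\le\frac1n\sum_i\int_{S_i}\gamma(x,y)^2\kappa_s(z-y)^2\,\nu(\rd y).
\]
In the $i$th summand, bound $w$ from below by its $i$th term. Then \eqref{eq:cross} and \eqref{eq:gauss} give
\[
\int_A\int\frac{\E[F_s^2]}{w}\dd z\dd\mu
\le\frac1n\sum_i\int_{A\times S_i}\frac{\gamma(x,y)}{a_i(x)}
\Bigl(\int\frac{\kappa_s(z-y)^2}{\kappa_s(z-y_i)}\dd z\Bigr)\dd\pi^\star(x,y)
\le\frac{e^2J}{n}.\qedhere
\]
\end{proof}

\begin{remark}[Sources with only two moments]\label{rem:P2}
Let $\mu\in\cP_2(\R^d)$ and $k\ge1$, and fix $\eps$ and $\tau$. By \eqref{eq:marg} we always have $\E\int_A\int|F_s|\dd z\dd\mu\le2\mu(A)$. On each shell, use the better of this bound and Lemma~\ref{lem:rect}. As $\mu(A_\ell)\le m_24^{-\ell}$, for each fixed $s$ we get
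\[
\E\Delta_s\lesssim\sum_{\ell\ge0}\min\{2^{-\ell},\,2^{\ell k/2}n^{-1/2}\}\lesssim n^{-1/(k+2)}.
\]
Total variation is at most one, so \eqref{eq:master} also holds with $\Delta_s$ in place of $\frac12\Delta_s^2$. The left side of \eqref{eq:pnw} is therefore $O(n^{-1/(k+2)})$.
\end{remark}

\subsection{Discretization error}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Fix the sample and take expectations under $\sP^{\pi_n}$. By \eqref{eq:mix}, we have $V+X_0=X_1-\sqrt\eps\,\beta_\tau/(1-\tau)$, so $V$ is square integrable. By Proposition~\ref{prop:h}, $M_t$ is the orthogonal projection of $V$ onto $L^2(\cF_t)$. Since $-X_0\in L^2(\cF_0)$,
\[
\E|M_\tau-M_0|^2\le\E|V-M_0|^2\le\E|V+X_0|^2\le R^2+\frac{\eps\,d\,\tau}{1-\tau}.
\]
Let $\bar M_t=M_{t_i}$ for $t\in[t_i,t_{i+1})$. Martingale increments are orthogonal, so
\[
\E\int_0^\tau|M_t-\bar M_t|^2\dd t\le\eta\sum_i\E|M_{t_{i+1}}-M_{t_i}|^2=\eta\,\E|M_\tau-M_0|^2.
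\]
The Cameron--Martin formula, applied on the successive grid intervals, shows that $\hat\sP_{[0,\tau]}$ has density $\mathcal E(\bar M)$ with respect to $\sW$. Substituting $\rd X_t=M_t\dd t+\sqrt\eps\dd B_t$, we find
\[
\log\frac{\mathcal E(M)}{\mathcal E(\bar M)}
=\frac1{\sqrt\eps}\int_0^\tau\langle M_t-\bar M_t,\rd B_t\rangle+\frac1{2\eps}\int_0^\tau|M_t-\bar M_t|^2\dd t.
\]
The stochastic integral has a square-integrable integrand, so its mean is zero. Hence
\[
\kl{\tilde\sP_{[0,\tau]}}{\hat\sP_{[0,\tau]}}\le\frac\eta2\Bigl(\frac{R^2}\eps+\frac{d\,\tau}{1-\tau}\Bigr),
\]
and Pinsker's inequality finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Consider the plan with first marginal $\mu$ and conditional law proportional to $e^{\langle x,y\rangle}\nu(\rd y)$. Its density has the form \eqref{eq:gamma}. Its second marginal is rotation invariant and so equals $\nu$. This plan is therefore $\pi^\star$.

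For a unit vector $\theta$ and $y\sim\nu$, the variable $1-\langle\theta,y\rangle$ has density proportional to $(t(2-t))^{k/2-1}$ on $[0,2]$. Thus the cap $\{y:\langle\theta,y\rangle\ge1-a\}$ has mass at most $C_ka^{k/2}$. Choose $a=c_kn^{-2/k}\le1$ so that $nC_ka^{k/2}\le\frac12$. Whatever the sample, the set
\[
U=\{\theta:|\theta|=1,\ \langle\theta,Y_j\rangle<1-a\text{ for all }j\}
\]
has $\nu(U)\ge\frac12$. Let $G=\{x:|x|\ge2k/a,\ x/|x|\in U\}$. Then $\mu(G)\ge\frac12(a/(2k))^q$.

Fix $x\in G$, condition on $X_0=x$, and put $\theta=x/|x|$ and $T=1-\langle\theta,X_1\rangle$. Under $\pi_n$ we have $T>a$. Under $\pi^\star$, the density of $T$ is proportional to $e^{-|x|t}t^{k/2-1}(2-t)_+^{k/2-1}$. This is a Gamma density of mean $k/(2|x|)$ multiplied by a nonincreasing function, which can only lower the mean. So $T$ has mean at most $k/(2|x|)\le a/4$ under $\pi^\star$.

Here $s=1$ in \eqref{eq:Z}. Given the endpoints, the event $\{\langle\theta,Z\rangle>1\}$ therefore has probability $\Phi(-T)$. The standard normal density is at most $\frac25$ everywhere and at least $\frac15$ on $[-1,1]$. Given $X_0=x$, the event thus has probability at least $\frac12-\frac a{10}$ under $\sP^\star$, and at most $\frac12-\frac a5$ under $\tilde\sP$. Both processes start from $\mu$, so integrating over $G$ gives
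\[
\TV(\tilde\sP_{[0,1/2]},\sP^\star_{[0,1/2]})\ge\frac a{10}\,\mu(G)\ge\frac{a^{q+1}}{20\,(2k)^q}.
\]
Squaring and substituting $a=c_kn^{-2/k}$ proves the claim.
\end{proof}

\end{document}
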